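# Componentwise accurate solution of sparse linear equations via graph ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method is developed for an arbitrary consistent real system $Ax=b$ with $N$ nonzero coefficients. It is given a starting point, a bound $R$ on its distance to a solution, and an absolute tolerance $\delta>0$. With probability at least $3/4$ it finds a point at which the residual of every equation is at most $\varepsilon(\delta+|b_i|+\sum_j|a_{ij}x_j|)$. The expected number of exact real operations is $\widetilde O(N^{3/2}/\varepsilon)$, where only logarithms of $N$, $1/\varepsilon$ and $\|A\|R/\delta$ are suppressed. Nothing is assumed about signs, symmetry or rank. If rows have bounded average length, mean relative error $\varepsilon$ costs only $\widetilde O(N/\varepsilon)$ operations. In contrast, iterations in which identical row and column processors exchange local information need $\Omega(N)$ rounds to make the maximal error small. The method is applied to the final phase of linear programming, near a strictly complementary solution.

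**Keywords:** Sparse Linear Equations, Componentwise Backward Error, Penalty Methods, Graph Laplacians, Linear Programming.

## 1. Introduction

This paper studies the work needed to solve a consistent system

$$Ax=b,\qquad x\in\mathbb R^n, \tag{1.1}$$

when accuracy is judged one equation at a time. Here $A$ is an $m\times n$ matrix with $N$ nonzeros and no zero row or column, and $A^i$ denotes its $i$th row. For $\delta>0$ we define the relative errors

$$e_i(x)=\frac{|A^ix-b_i|}{\delta+|b_i|+\sum_j|a_{ij}x_j|},\qquad \hat e=\max_i e_i,\qquad \bar e=\frac1m\sum_i e_i . \tag{1.2}$$

By the theorem of Oettli and Prager [16], $\hat e(x)\le\varepsilon$ means that $x$ solves exactly a system in which each $a_{ij}$ has changed by at most $\varepsilon|a_{ij}|$ and each $b_i$ by at most $\varepsilon(\delta+|b_i|)$. In particular, zero coefficients stay zero. An absolute term such as $\delta$ is customary for sparse problems [2]. If no $b_i$ vanishes, the choice $\delta=\min_i|b_i|$ removes it at the cost of a factor of two.

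Kallio and Ruszczyński [11] assess their parallel method for linear programming by the quantities (1.2), with $\delta=1$. Their theory, however, concerns the distance to the solution. Under their assumptions the optimal basis $B$ is identified after finitely many steps. The method then solves $Bx_B=b$ and $B^T\pi=c_B$ at a rate governed by the conditioning of $B$. This raises the question whether the errors (1.2) can be made small at a cost that is almost insensitive to conditioning.

One possibility is to solve (1.1) to high accuracy. Conjugate gradients applied to the normal equations need $O(nN)$ exact operations, and Kelner [12] has recently obtained a comparable bound on bit operations for nonsingular systems. For sparse square matrices these bounds are quadratic. Nearly linear time is possible for symmetric diagonally dominant matrices [18, 13] and for equations with two variables each [3]. But Kyng and Zhang [14] showed that, at high accuracy, slightly larger classes are as hard as the general case.

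Another possibility is to weaken the criterion. Dereziński, Nakatsukasa and Rebrova [6] reach *normwise* backward error $\varepsilon$ with $O(\varepsilon^{-1}\log\kappa)$ matrix-vector products, where $\kappa$ is the condition number (see also [5]). Their perturbation of $A$ may be dense, and equations with small terms may be violated completely. Relative accuracy in every row is attained by methods for packing and covering problems [15, 7], where data and variables are non-negative. With free variables, such as the multipliers $\pi$, the set $\{x:\hat e(x)\le\varepsilon\}$ is not convex in general.

We shall prove that $\hat e\le\varepsilon$ can be reached by a randomized method in

$$\widetilde O\big(N^{3/2}/\varepsilon\big)$$

operations, given a point $x^0$ and a number $R>0$ such that some solution lies within Euclidean distance $R$ of $x^0$. The notation $\widetilde O$ hides a fixed power of

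$$L=\log_2(2N/\varepsilon)+\log_2\big(1+\|A\|_FR/\delta\big).$$

The point found is within $15R$ of that solution, so the denominators in (1.2) are not inflated by letting $\|x\|$ grow without bound. As far as we know, this is the first subquadratic bound for general sparse systems under the criterion (1.2), even for fixed $\varepsilon$ and polynomially bounded $\|A\|_FR/\delta$. We count exact arithmetic operations, comparisons, square roots and random draws. Rounding errors are not analyzed.

The idea is to enclose the solution in an ellipsoid whose matrix is diagonally dominant after scaling, although $A$ has no such structure. Graph algorithms then make penalized least squares steps cheap. Directions that these steps cannot resolve are collected in a covariance matrix, and the output is a Gaussian point with this covariance. Roughly speaking, each equation ends up either satisfied to the absolute tolerance or with *two* terms that fluctuate, in independent directions, much more than its residual. Both terms are then unlikely to be small at once. This two-dimensional estimate yields the exponent $3/2$.

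Several tools are borrowed. Traces of matrix functions serve as potentials in positive semidefinite programming [1], and such programs are used to build structured preconditioners in [10]. Random sketches of inverse matrices appear in [17, 3]. The splitting of long rows is the usual pairwise summation [9].

Sections 2–4 develop the method for equations with at most three variables. The main result, Theorem 3, is proved in section 5. Section 6 gives a lower bound for local iterations and an application to linear programs.

## 2. The ellipsoids

Until Lemma 3 we assume that every row of $A$ has at most three nonzeros. We write $\|d\|_H^2=d^THd$ and use $\preceq$ for the semidefinite order.

Let $J_i=\{j:a_{ij}\ne0\}$. The *blocks* of row $i$ are the two-element subsets of $J_i$. If $|J_i|=1$, the only block is $J_i$ itself. The family of blocks of row $i$ is denoted by $\mathcal S_i$. Thus $\sum_i\sum_{S\in\mathcal S_i}|S|\le6m$.

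For a positive definite $n\times n$ matrix $X$, let $X_S$ be its principal submatrix indexed by $S$. We define symmetric matrices $P_i(X)$ and $P(X)$ by

$$d^TP_i(X)d=\sum_{S\in\mathcal S_i}d_S^T(X_S)^{-1}d_S,\qquad P(X)=\sum_{i=1}^mP_i(X). \tag{2.1}$$

Level sets of $\|\cdot\|_{P(X)}$ will be called *graph ellipsoids*.

If a random vector $x$ has covariance $X$, the terms $a_{ij}x_j$ of row $i$ have covariance $C^i=(a_{ij}a_{il}X_{jl})_{j,l\in J_i}$. Let

$$\lambda_i(X)=\max_{S\in\mathcal S_i,\ |S|=2}\lambda_{\min}(C^i_S),\qquad \tau_i(X)=\lambda_i(X)+A^iX(A^i)^T, \tag{2.2}$$

with $\lambda_i=0$ if $|J_i|=1$. Clearly $\tau_i(X)>0$. For $t>0$ and $X\preceq X'$ we have

$$P(tX)=t^{-1}P(X),\quad P(X')\preceq P(X),\quad \tau_i(tX)=t\tau_i(X),\quad \tau_i(X)\le\tau_i(X'). \tag{2.3}$$

The next lemma connects an arbitrary equation with a graph.

**Lemma 1.** *Let $U$ be the diagonal matrix with entries $\sqrt{X_{jj}}$. Then $UP(X)U$ is diagonally dominant. Moreover, for every $i$ and every $d\in\mathbb R^n$,*

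$$(A^id)^2\le4\tau_i(X)\,d^TP_i(X)d. \tag{2.4}$$

**Proof.** A block with two elements contributes to $UP(X)U$ the inverse of a correlation matrix,

$$\frac1{1-r^2}\begin{bmatrix}1&-r\\-r&1\end{bmatrix},\qquad |r|<1,$$

and a block with one element contributes a diagonal entry 1. The first assertion follows by summation.

Inequality (2.4) is obvious if $|J_i|=1$. Otherwise write $C=C^i$ and $y_j=a_{ij}d_j$. Number the elements of $J_i$ so that $C_{11}$ is the largest diagonal entry of $C$. For $j\ne1$ put

$$z_j=y_j-\frac{C_{1j}}{C_{11}}y_1,\qquad t_j=C_{jj}-\frac{C_{1j}^2}{C_{11}}>0 .$$

For $S=\{1,j\}$, completing the square gives

$$d_S^T(X_S)^{-1}d_S=y_S^T(C_S)^{-1}y_S=\frac{y_1^2}{C_{11}}+\frac{z_j^2}{t_j}.$$

Since $\lambda_{\max}(C_S)\le\operatorname{tr}C_S\le2C_{11}$, we also have $t_j=\det C_S/C_{11}\le2\lambda_i(X)$.

Next, $A^id=\beta y_1+\sum_{j\ne1}z_j$, where $\beta=\sum_jC_{1j}/C_{11}$. The Schwarz inequality for the form $C$ yields $\beta^2C_{11}\le\mathbf 1^TC\mathbf 1=A^iX(A^i)^T$. Therefore

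$$(A^id)^2\le\Big(\beta^2C_{11}+\sum_{j\ne1}t_j\Big)\Big(\frac{y_1^2}{C_{11}}+\sum_{j\ne1}\frac{z_j^2}{t_j}\Big)\le\big(A^iX(A^i)^T+4\lambda_i(X)\big)\,d^TP_i(X)d,$$

which implies (2.4). ∎

## 3. The method

The input consists of $A$, $b$, $x^0$, $R$, an absolute tolerance $\eta>0$ and a penalty level $K\ge1$. We fix a solution $x^*$ with $\|x^*-x^0\|\le R$. It is used only in the analysis.

Let $q$ be the smallest even integer with $2^q\ge2n$, and put

$$\Lambda=3072\,m,\qquad V=7q\Lambda,\qquad \Gamma=\sqrt{1+2\ln(200m)}.$$

The number of iterations $T$ is the smallest positive integer such that

$$2^T\ge\max\Big(n,\ 2\Gamma^2R^2\eta^{-2}\max_i\|A^i\|^2\Big). \tag{3.1}$$

The sample size $\ell$ is a sufficiently large constant multiple of $\log(2mT)$.

**Initialization.** Set $\mu_0=x^0$ and $X_0=R^2I$. Carry out the next three steps for $k=0,\dots,T-1$.

**Penalty Calculation.** Put $\rho_i^k=K/\tau_i(X_k)$ and

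$$G_k=\frac V{R^2}I+P(X_k),\qquad H_k=G_k+\sum_{i=1}^m\rho_i^k(A^i)^TA^i. \tag{3.2}$$

Use Lemma A (see the Appendix) to construct a procedure for multiplying by a symmetric matrix $Z_k$ such that

$$(1-\gamma)H_k^{-1}\preceq Z_k\preceq(1+\gamma)H_k^{-1},\qquad \gamma=\frac1{9\sqrt K}. \tag{3.3}$$

**Center Update.** For the penalty function

$$f_k(x)=\frac V{R^2}\|x-x^0\|^2+\|x-\mu_k\|^2_{P(X_k)}+\sum_{i=1}^m\rho_i^k(A^ix-b_i)^2$$

make the approximate Newton step $\mu_{k+1}=\mu_k-\frac12Z_k\nabla f_k(\mu_k)$.

**Covariance Update.** Set $X=X_k/2$ and perform the following round $7q$ times. With $P=P(X)$, draw independent vectors $\xi_1,\dots,\xi_\ell$ from $\mathcal N(0,P)$, calculate

$$g_s=(Z_kP)^{q/2-1}Z_k\xi_s,\qquad \hat Y=\frac1\ell\sum_{s=1}^\ell g_sg_s^T,$$

and replace $X$ by

$$X+\frac{\Lambda}{\operatorname{tr}(H_k\hat Y)}\hat Y. \tag{3.4}$$

The matrix obtained after the last round is $X_{k+1}$.

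**Output.** Return a point $x$ drawn from $\mathcal N(\mu_T,X_T)$.

By Lemma 1, $G_k$ is diagonally dominant after a known diagonal scaling, and

$$G_k\preceq H_k\preceq5K\,G_k. \tag{3.5}$$

So Lemma A applies, and a product with $Z_k$ costs $m\sqrt K$ operations up to logarithmic factors.

The matrices $X$ and $\hat Y$ are never formed. We store the multiple of $I$, the weighted vectors $g_s$ and the submatrices $X_S$. A vector $\xi_s$ is a sum of independent Gaussian vectors, one for each block in (2.1). The output is generated from the stored vectors. Each iteration uses $O(q^2\ell)$ products with $Z_k$, so the expected total work is at most

$$m\sqrt K\,T\,\log^{O(1)}(4mKT). \tag{3.6}$$

## 4. Convergence

Let $\bar Y$ denote the covariance of the vectors $g_s$ in a given round, conditional on the past. We call a run *successful* if (3.3) holds in every iteration and if, in every round,

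$$\hat Y_S\succeq\tfrac12\bar Y_S\ \text{ for all blocks }S,\qquad \operatorname{tr}(H_k\hat Y)\le2\operatorname{tr}(H_k\bar Y). \tag{4.1}$$

Apply Lemma A with failure probability $1/(200T)$ and Lemma B with failure probability $1/(1400qT)$. Then a run is successful with probability at least $0.99$. The denominator in (3.4) can vanish only in an unsuccessful run, which may then be abandoned.

We first show that the Covariance Update encloses the ellipsoid defined by $H_k$ in a graph ellipsoid.

**Lemma 2.** *In a successful run, $X_{k+1}=\frac12X_k+Y_k$, where*

$$Y_k\succeq0,\qquad \operatorname{tr}(H_kY_k)=V,\qquad P(X_{k+1})\preceq\tfrac18H_k .$$

**Proof.** The first two relations follow from (3.4). To prove the third we omit the index $k$ from $H_k$ and $Z_k$. By (3.3), $\frac12H\preceq Z^{-1}\preceq2H$.

Consider a round that changes $X$ into $X'$, and put

$$M=Z^{1/2}P(X)Z^{1/2},\qquad M'=Z^{1/2}P(X')Z^{1/2}.$$

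The vectors $g_s$ have covariance $\bar Y=Z^{1/2}M^{q-1}Z^{1/2}$. By (4.1),

$$\operatorname{tr}(H\hat Y)\le4\operatorname{tr}(Z^{-1}\bar Y)=4\operatorname{tr}M^{q-1}.$$

Consequently, for every block $S$,

$$X'_S\succeq\frac{\Lambda}{8\operatorname{tr}M^{q-1}}\,\bar Y_S .$$

Summation over the blocks gives

$$\operatorname{tr}(M'M^{q-1})=\sum_i\sum_{S\in\mathcal S_i}\operatorname{tr}\big((X'_S)^{-1}\bar Y_S\big)\le\frac{48m}{\Lambda}\operatorname{tr}M^{q-1}=\frac1{64}\operatorname{tr}M^{q-1}. \tag{4.2}$$

By (2.3), $M'\preceq M$. If $u$ is a unit eigenvector of $M'$ with eigenvalue $t$, Jensen's inequality yields

$$u^TM^{q-1}u\ge(u^TMu)^{q-1}\ge t^{q-1}.$$

Hence the left side of (4.2) is at least $\operatorname{tr}(M')^q$. Since $t^{q-1}/32\le t^q+32^{-q}$ for $t\ge0$, we obtain

$$\operatorname{tr}(M')^q\le\tfrac12\operatorname{tr}M^q+\tfrac12\,n\,32^{-q}. \tag{4.3}$$

Before the first round, $P(X)=2P(X_k)\preceq2H\preceq4Z^{-1}$, so $\operatorname{tr}M^q\le n4^q$. After $7q$ rounds, (4.3) gives

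$$\operatorname{tr}M^q\le2^{-7q}n4^q+n32^{-q}=2n\,32^{-q}\le16^{-q}.$$

Thus $P(X_{k+1})\preceq Z^{-1}/16\preceq H/8$. ∎

We can now show that the solution never leaves the ellipsoids, and that the residuals become small in comparison with the numbers $\tau_i$. By Lemma 2,

$$X_T=2^{-T}R^2I+\tilde X,\qquad \tilde X=\sum_{k=0}^{T-1}2^{k+1-T}Y_k. \tag{4.4}$$

Define

$$\omega_i=(A^i\mu_T-b_i)^2+A^i\tilde X(A^i)^T .$$

**Theorem 1.** *In a successful run, $\|\mu_T-x^*\|^2\le8R^2$, $\operatorname{tr}X_T\le3R^2$, and*

$$\sum_{i=1}^m\frac{\omega_i}{\tau_i(X_T)}\le\frac{2(T+8)V}{K}. \tag{4.5}$$

**Proof.** We show by induction that

$$\|\mu_k-x^*\|^2_{P(X_k)}\le V,\qquad \|\mu_k-x^*\|^2\le8R^2. \tag{4.6}$$

For $k=0$ the first quantity is at most $3m$ and the second at most $R^2$.

Suppose (4.6) holds for $k$, and let $\bar\mu$ minimize $f_k$. Then $f_k(x^*)\le2V$, and

$$f_k(x)=f_k(\bar\mu)+\|x-\bar\mu\|_{H_k}^2,\qquad f_k(\bar\mu)\ge0.$$

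It follows that $\|x^*-\bar\mu\|^2_{H_k}\le2V$. By (3.5) and (4.6), $\|\mu_k-x^*\|_{H_k}^2\le45KV$, and so $\|\mu_k-\bar\mu\|_{H_k}\le9\sqrt{KV}$. Since

$$\mu_{k+1}-\bar\mu=(I-Z_kH_k)(\mu_k-\bar\mu),$$

relation (3.3) implies $\|\mu_{k+1}-\bar\mu\|_{H_k}\le\sqrt V$. Therefore

$$\|\mu_{k+1}-x^*\|^2_{H_k}\le(1+\sqrt2)^2V\le8V. \tag{4.7}$$

Together with $H_k\succeq8P(X_{k+1})$ and $H_k\succeq VR^{-2}I$, this proves (4.6) for $k+1$.

The relation $H_k\succeq VR^{-2}I$ and Lemma 2 also give $\operatorname{tr}Y_k\le R^2$. Hence $\operatorname{tr}X_T\le3R^2$, by (4.4) and (3.1).

It remains to prove (4.5). We have $X_T\succeq2^{k-T}X_k$, and thus $\tau_i(X_T)\ge2^{k-T}\tau_i(X_k)$. Consequently,

$$\sum_i\frac{2^{k+1-T}A^iY_k(A^i)^T}{\tau_i(X_T)}\le\frac2K\sum_i\rho_i^kA^iY_k(A^i)^T\le\frac2K\operatorname{tr}(H_kY_k)=\frac{2V}K$$

for each $k<T$. Similarly, using $Ax^*=b$ and (4.7),

$$\sum_i\frac{(A^i\mu_T-b_i)^2}{\tau_i(X_T)}\le\frac2K\|\mu_T-x^*\|^2_{H_{T-1}}\le\frac{16V}K .$$

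Adding these $T+1$ inequalities we get (4.5). ∎

**Remark.** The sequence $X_k$ need not approach a fixed point. The residuals of the directions added in iteration $k$ are compared with the covariance present before that iteration, and both are discounted at the same rate afterwards. This is why logarithmically many iterations suffice.

## 5. Accuracy and work

We now estimate the number of equations that the output fails to satisfy. Put

$$Q=4\Gamma^2(T+8)V .$$

This number is $O(mT\log^2(2m))$ and does not depend on $K$.

**Theorem 2.** *Let every row of $A$ have at most three nonzeros, and condition on a successful run. Then the output satisfies $\mathbb E\|x-x^*\|^2\le11R^2$. Moreover, there is an event $\mathcal G$ of probability at least $0.99$ such that, for every $\theta\in(0,1]$,*

$$\sum_{i=1}^m\Pr\Big[\mathcal G\ \text{ and }\ |A^ix-b_i|>\eta+\theta\sum_j|a_{ij}x_j|\Big]\le\frac{Q}{K\theta^2}. \tag{5.1}$$

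**Proof.** The first assertion follows from Theorem 1. In the rest of the proof, $\tau_i$ and $\lambda_i$ are evaluated at $X_T$.

Let $r_i=A^ix-b_i$ and $\phi_i=2^{-T}R^2\|A^i\|^2$. The variable $r_i$ is Gaussian, and $\mathbb Er_i^2=\omega_i+\phi_i$. Let $\mathcal G$ be the event that

$$|r_i|\le\Gamma\sqrt{\omega_i+\phi_i}\qquad\text{for all }i .$$

With probability at least $1-1/(100m)$, the variable $r_i$ is within $\sqrt{2\ln(200m)}$ standard deviations of its mean. The Schwarz inequality and a union bound then give $\Pr[\mathcal G]\ge0.99$.

We claim that the $i$th term of (5.1) is at most

$$\frac{2\Gamma^2\omega_i}{\theta^2\tau_i}. \tag{5.2}$$

If $\omega_i\le\phi_i$, then on $\mathcal G$ we have $|r_i|\le\Gamma\sqrt{2\phi_i}\le\eta$ by (3.1), and the term is zero. If $\omega_i\ge\tau_i/4$, the number (5.2) exceeds one. So assume that $\phi_i<\omega_i<\tau_i/4$. By (2.2) and (4.4),

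$$\tau_i\le\lambda_i+\omega_i+\phi_i<\lambda_i+\tau_i/2 .$$

Hence row $i$ has two terms whose covariance matrix has smallest eigenvalue $\lambda_i>\tau_i/2$. Whatever their mean, their joint density is at most $1/(\pi\tau_i)$. The event in (5.1) forces this pair of terms into the disc of radius $\Gamma\sqrt{2\omega_i}/\theta$ around the origin. Multiplying the area of the disc by the bound on the density we obtain (5.2).

Summing (5.2) and using (4.5) proves (5.1). ∎

We now drop the restriction on the length of the rows. Let $A$ be arbitrary, and put

$$h=1+\lceil\log_2N\rceil,\qquad \alpha=\sqrt N\,\|A\|_F .$$

Rows with one nonzero are left unchanged. For every other row $i$, take a balanced binary tree whose leaves carry the terms $a_{ij}x_j$. Its depth is at most $h$. Every inner node $u$ other than the root receives a new variable $z_u$ and carries the value $\alpha z_u$. Denote the value carried by a node $u$ by $s_u$, and its children by $u'$ and $u''$. We replace row $i$ by the equations

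$$s_{u'}+s_{u''}-s_u=0\quad(u\text{ inner, not the root}),\qquad s_{u'}+s_{u''}=b_i\quad(u\text{ the root}).$$

The resulting *split system* has between $m$ and $N$ equations, each with at most three nonzeros, and fewer than $N$ new variables.

Extend $x^0$ and $x^*$ by their exact partial sums. The two extensions differ by at most $\|A\|_FR/\alpha=R/\sqrt N$ in each new variable. Their distance is therefore at most $\sqrt2R$.

**Lemma 3.** *Let $0<\theta\le1/(6h)$. Suppose that each equation replacing row $i$ has a residual of absolute value at most $\eta$ plus $\theta$ times the sum of the absolute values of the terms on its left side. Then*

$$|A^ix-b_i|\le6h\theta\sum_j|a_{ij}x_j|+4N\eta .$$

**Proof.** The assertion is clear for an unchanged row. Otherwise let $r_u$ be the residual at an inner node $u$, and put $E=\sum_u|r_u|$ and $\Sigma=\sum_j|a_{ij}x_j|$. For $u$ other than the root we have $|s_u|\le|s_{u'}|+|s_{u''}|+|r_u|$. Since $\theta\le1/6$, the hypothesis gives

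$$|r_u|\le3\theta\big(|s_{u'}|+|s_{u''}|\big)+2\eta$$

for all inner nodes, including the root.

The value $s_u$ differs from the sum of the leaves below $u$ by a sum of residuals in the subtree of $u$. Nodes of equal depth have disjoint subtrees, so their values $|s_u|$ add up to at most $\Sigma+E$. Thus

$$E\le3h\theta(\Sigma+E)+2N\eta,$$

and $E\le6h\theta\Sigma+4N\eta$. Finally, adding the equations of the tree shows that $|A^ix-b_i|\le E$. ∎

We are now in a position to prove the main result.

**Theorem 3.** *Let $A$ be a real matrix with $m$ rows, $N$ nonzeros and no zero row or column. Suppose that $x^0$, $R>0$, $\delta>0$ and $\varepsilon\in(0,1]$ are given, and that (1.1) has a solution $x^*$ with $\|x^*-x^0\|\le R$. Then each of the following can be found with probability at least $3/4$:*

*(a) a point $x$ with $\hat e(x)\le\varepsilon$ and $\|x-x^*\|\le15R$, in an expected number of $\widetilde O(N^{3/2}/\varepsilon)$ operations;*

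*(b) a point $x$ with $\bar e(x)\le\varepsilon$ and $\|x-x^*\|\le15R$, in an expected number of $\widetilde O(N\sqrt{N/m}/\varepsilon)$ operations.*

**Proof.** Apply the method to the split system, with radius $\sqrt2R$ and $\eta=\varepsilon\delta/(8N)$, and discard the new variables at the end. The rows of the split system have norms at most $\sqrt3\alpha$, so $T=O(L)$. Let $Q$ be the constant of Theorem 2 for this system and put $Q'=36h^2Q$. Then $m\le Q'=\widetilde O(N)$.

Condition on a successful run. For $t\in[\varepsilon/2,1]$, let $\nu(t)$ be the number of original rows with $e_i(x)>t$ if $\mathcal G$ occurs, and zero otherwise. Take $\theta=t/(6h)$. Since $4N\eta\le t\delta$, every row with $e_i(x)>t$ has an equation that violates the hypothesis of Lemma 3. By Theorem 2,

$$\mathbb E\,\nu(t)\le\frac{Q'}{Kt^2}. \tag{5.3}$$

For (a) choose $K=10Q'/\varepsilon^2$. Then $\nu(\varepsilon)\ge1$ with probability at most $0.1$.

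For (b) choose $K=40Q'/(m\varepsilon^2)\ge1$. Since $e_i\le1$ always, on $\mathcal G$ we have

$$\bar e(x)\le\frac\varepsilon2+\frac1m\int_{\varepsilon/2}^1\nu(t)\,dt .$$

By (5.3), the last term has expectation at most $\varepsilon/20$. It exceeds $\varepsilon/2$ with probability at most $0.1$.

In both cases $\mathbb E\|x-x^*\|^2\le22R^2$, so $\|x-x^*\|>15R$ with probability less than $0.1$. Including the probabilities that the run is unsuccessful and that $\mathcal G$ fails, the total probability of failure is at most $0.22$. The bounds on the work follow from (3.6). ∎

**Remark.** The errors (1.2) can be evaluated in $O(N)$ operations, so an inaccurate output is recognized and the run can be repeated. For a nonsingular matrix one may take $x^0=0$ and any $R\ge\|A^{-1}\|\,\|b\|$. A bound on the condition number then enters the work only through its logarithm.

## 6. Local methods and linear programs

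The method of [11] assigns a processor to each row and each column. We show that iterations of this kind cannot match Theorem 3(a), even if global quantities such as stepsizes are available at no cost.

Call a method *local* if it has the following form.

- Every row and every column holds a state. The initial state of row $i$ is $b_i$, and all columns start from the same state.
- In each round, every row and column computes its new state from its old state and from the multiset of pairs (coefficient, state) of its neighbors in the sparsity pattern of $A$.
- One rule is used by all rows and one by all columns. The rules may depend arbitrarily on the round and on the entire problem.
- The output $x_j$ is a common function of the state of column $j$.

This class includes under-relaxed Jacobi steps and conjugate gradients for the normal equations, started at zero, with or without scaling by row and column norms.

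**Theorem 4.** *Let $0<\delta\le1$. For every integer $p\ge1$ there is a nonsingular system of order $4p+2$, with data in $\{0,\pm1\}$ and at most two nonzeros in each row and column, on which every local method needs at least $2p$ rounds to reach $\hat e<1/2$. The entries of its solution are at most $2p+1$ in absolute value.*

**Proof.** Take variables $u_j,w_j$ for $-p\le j\le p$, and the equations

$$u_{-p}=1,\qquad w_p=-1,\qquad u_{j+1}-u_j=1,\qquad w_{j+1}-w_j=1\qquad(-p\le j<p).$$

The unique solution is $u_j=j+p+1$, $w_j=j-p-1$.

If $u_j\ge0\ge u_{j+1}$, the error of the equation linking these variables is at least

$$\frac{1+|u_j|+|u_{j+1}|}{2+|u_j|+|u_{j+1}|}\ge\frac12 ,$$

and the same holds for $w$. Likewise, $\hat e<1/2$ requires $u_{-p}>0$ and $w_p<0$. Hence it requires $u_0>0>w_0$.

On the other hand, the neighborhoods of radius less than $2p$ of the columns $u_0$ and $w_0$ in the bipartite graph of $A$ are isomorphic, including coefficients and right-hand sides. By induction on the round, these two columns have equal states after any number of rounds less than $2p$. ∎

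Thus a local method that updates all processors in each round needs $\Omega(N^2)$ operations in the worst case, even when $L=O(\log N)$. In our method, information travels over long distances through the graph solver.

We finally return to the linear program of [11],

$$\min c^Tx,\qquad Ax=b,\quad x\ge0,$$

with multipliers $\pi$ and dual slacks $v$. The precision measures used there are

$$e_P^i=\frac{|b_i-A^ix|}{1+|b_i|+\sum_j|a_{ij}x_j|},\qquad e_D^j=\frac{|c_j-A_j^T\pi-v_j|}{1+|c_j|+\sum_i|a_{ij}\pi_i|},$$

where $A_j$ is the $j$th column of $A$.

**Theorem 5.** *Let $A$ be as in Theorem 3, and let $\hat w=(\hat x,\hat\pi,\hat v)$ be a primal-dual optimal solution with $\sigma=\min_j(\hat x_j+\hat v_j)>0$. Suppose that a point $w^0=(x^0,\pi^0,v^0)$ and a number $R>0$ are given such that $\|w^0-\hat w\|\le R<\sigma/15$. Then, for $\varepsilon\in(0,1]$, one can find with probability at least $3/4$ a point with*

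$$x\ge0,\quad v\ge0,\quad x^Tv=0,\quad \max_ie_P^i\le\varepsilon,\quad \max_je_D^j\le\varepsilon .$$

*The expected number of operations is $\widetilde O(N^{3/2}/\varepsilon)$, with $\delta=1$ in the definition of $L$.*

**Proof.** Since $2R<\sigma$, the set $\mathcal B=\{j:x_j^0>v_j^0\}$ is the support of $\hat x$, and its complement $\mathcal N$ is the support of $\hat v$. Set $x_{\mathcal N}=0$ and $v_{\mathcal B}=0$. Apply Theorem 3(a), with accuracy $\varepsilon/3$ and $\delta=1$, to

$$A_{\mathcal B}x_{\mathcal B}=b,\qquad A_{\mathcal B}^T\pi=c_{\mathcal B},\qquad A_{\mathcal N}^T\pi+v_{\mathcal N}=c_{\mathcal N},$$

starting from the corresponding components of $w^0$. Equations of the form $0=0$ are omitted. This system has at most $3N$ nonzeros.

The point obtained is within $15R<\sigma$ of $\hat w$, so $x_{\mathcal B}>0$ and $v_{\mathcal N}>0$. The bounds on $e_P^i$, and on $e_D^j$ for $j\in\mathcal B$, are immediate. For $j\in\mathcal N$, let $r$ and $D$ be the numerator and denominator of $e_D^j$. Then $r\le\frac\varepsilon3(D+v_j)$ and $v_j\le D+r$, whence $r\le\varepsilon D$. ∎

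Under the strict complementarity condition of [11], the iterates of that paper converge to such a point $\hat w$, so they eventually enter the required neighborhood. Theorem 5 bounds the remaining work without reference to the conditioning of the optimal basis. It does not bound the time needed to get there. We do not know whether a subquadratic bound holds for linear programs with free multipliers from an arbitrary starting point, or whether the exponent $3/2$ in Theorem 3 can be lowered.

## Appendix

Both lemmas below are standard. The first rests on the following theorem of Kyng and Sachdeva [13]. Given a weighted graph Laplacian $\mathcal L$ with $O(m)$ nonzeros and $p\in(0,1/2)$, one can compute a Cholesky factorization of a matrix $\tilde{\mathcal L}$ such that $\frac12\mathcal L\preceq\tilde{\mathcal L}\preceq\frac32\mathcal L$ with probability at least $1-p$. The expected work and the expected size of the factors are $m\log^{O(1)}(2m/p)$.

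**Lemma A.** *Let $G$ and $H$ be positive definite matrices with $O(m)$ nonzeros, and let $G\preceq H\preceq\kappa G$ for a known $\kappa$. Suppose that $UGU$ is diagonally dominant for a known positive diagonal matrix $U$. For $\gamma,p\in(0,1/2)$ one can construct a procedure for multiplying by a fixed symmetric matrix $Z$ which, with probability at least $1-p$, satisfies*

$$(1-\gamma)H^{-1}\preceq Z\preceq(1+\gamma)H^{-1}.$$

*The construction and each multiplication take an expected number of $m\sqrt\kappa\log^{O(1)}(m/(p\gamma))$ operations.*

**Proof.** We use the reduction of Gremban [8]. Write $UGU=D+G_-+G_+$, separating the diagonal, the negative off-diagonal and the positive off-diagonal entries. Let $\Delta\succeq0$ be the diagonal matrix with $\Delta\mathbf 1=(D+G_--G_+)\mathbf 1$, and put

$$\mathcal L=\begin{bmatrix}D-\Delta/2+G_-&-\Delta/2-G_+\\-\Delta/2-G_+&D-\Delta/2+G_-\end{bmatrix},\qquad F=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix}.$$

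Then $\mathcal L$ is a Laplacian and $\mathcal LF=F\,UGU$. Hence $UF^T\mathcal L^+FU=G^{-1}$, where $\mathcal L^+$ is the pseudoinverse.

The matrix $Z_0=UF^T\tilde{\mathcal L}^+FU$ can be applied by triangular solves. If the factorization succeeds, then $\frac12G^{-1}\preceq Z_0\preceq2G^{-1}$, and the eigenvalues of $Z_0H$ lie in $[1/2,2\kappa]$. Chebyshev iteration supplies a polynomial $\psi$ of degree $O(\sqrt\kappa\log(1/\gamma))$ with $|1-t\psi(t)|\le\gamma$ on this interval. The matrix $Z=\psi(Z_0H)Z_0$ has the required properties. ∎

**Lemma B.** *Let $\hat Y$ be the average of $gg^T$ over $\ell$ independent vectors $g$ drawn from $\mathcal N(0,\bar Y)$, where $\bar Y\succ0$. Let $H\succ0$ and let at most $3m$ index sets $S$ with $|S|\le2$ be given. There is an absolute constant $c$ such that, for $p\in(0,1/2)$ and $\ell\ge c\log(m/p)$, with probability at least $1-p$,*

$$\hat Y_S\succeq\tfrac12\bar Y_S\ \text{ for all these }S,\qquad \operatorname{tr}(H\hat Y)\le2\operatorname{tr}(H\bar Y).$$

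**Proof.** For a fixed $S$, the vectors $(\bar Y_S)^{-1/2}g_S$ form an $\ell\times|S|$ matrix of independent standard Gaussian variables. By [4, Theorem II.13], its smallest singular value is less than $\sqrt\ell-\sqrt2-t$ with probability at most $e^{-t^2/2}$. For $\ell\ge250$ and $t=\sqrt\ell/5$ this threshold is at least $\sqrt{\ell/2}$. So the first inequality fails for $S$ with probability at most $e^{-\ell/50}$.

The ratio $\zeta=\operatorname{tr}(H\hat Y)/\operatorname{tr}(H\bar Y)$ is a convex combination of variables distributed as $\chi^2_\ell/\ell$. By Jensen's inequality, $\mathbb E\exp(\ell\zeta/4)\le2^{\ell/2}$, so $\Pr[\zeta>2]\le(2/e)^{\ell/2}$. A union bound gives the assertion. ∎
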